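# Identification of Joint Probabilities of Potential Outcomes from One Covariate: A Sharp Arboricity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Shingaki and Kuroki (2021) identified the joint probabilities of two binary potential outcomes from the observational distribution, the covariate-specific causal risks, and one covariate that is independent of the exposure given both potential outcomes. This paper determines which sets of potential outcome types can be recovered from such information, for a binary exposure and any finite outcome. Regard the possible types as the edges of a known bipartite graph with fractional arboricity $\gamma$, and let the covariate have $d$ categories. For almost all distributions, the joint probabilities are identifiable if $\gamma<2d/(d+1)$ and are not identifiable if $\gamma>2d/(d+1)$. A necessary and sufficient condition is also given for the case of equality. Consequently, some covariate size suffices exactly when the graph satisfies Laman's sparsity condition from planar rigidity theory. Without restrictions on the types, binary outcomes need three categories, ternary outcomes need nine, and no number suffices for larger outcomes. If the exposure moves an ordinal outcome by at most one grade in either direction, three categories suffice for any number of grades. Under an additional graph condition, which all planar graphs satisfy, the graph need not be known when $\gamma<2d/(d+1)$: almost every true distribution is the unique explanation of the data with the fewest types. The proofs are provided in the supplemental material.

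## 1 Introduction

### 1.1 Practical Background

Outcomes such as disability or pain are usually recorded in several grades. A trial shows how a treatment changes the distribution of the grades, but it does not show how many patients improve and how many deteriorate. These proportions, like the probabilities of necessity and sufficiency [17], depend on the joint distribution of the two potential outcomes.

### 1.2 Support Restrictions and Covariate Information

One route to identification is to exclude some potential outcome types. Monotonicity suffices for a binary outcome [17]. For an ordinal outcome, it suffices that the exposure either leaves the grade unchanged or raises it by one [8, 20]. Koch and Imai [9] characterized all support restrictions under which the marginal distributions determine the joint distribution. For a binary exposure, their criterion says that the graph of possible types is a forest. No forest can accommodate the four types "doomed", "causative", "preventive" and "immune" together.

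A second route uses covariates. Wu and Mao [19] and Shahn and Madigan [15] assume that the distribution of one potential outcome given the other is constant across studies or strata. Shingaki and Kuroki [16] leave that distribution free and assume that a covariate is independent of the exposure given both potential outcomes. Their Theorem 1 recovers all four binary types from a covariate with at least four categories. For multivalued outcomes they suggest dichotomizing. This requires a new assumption at each cut point, because conditional independence need not survive coarsening of the conditioning variables.

### 1.3 Contribution

This paper asks how much the covariate of [16] enlarges the class of identifiable supports. Theorem 1 gives a complete answer for generic distributions. The admissible edge density grows from $1$ without a covariate to $4/3,\ 3/2,\ 8/5,\dots$, and it never reaches $2$. The theorem recovers the forest criterion at $d=1$ and lowers the four categories of [16] to the optimal three. Theorem 2 treats an unknown support, and Theorem 3 gives an asymptotically normal estimator.

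The proofs borrow matroid union [6], the generic hyperplane idea of Lovász [12], and the tangent space method used for uniqueness of tensor decompositions [4]. The interpretation by slopes is Whiteley's parallel redrawing [18]. Related generic uniqueness results for structured factorizations assume that the unstructured factor has full column rank [5]. Here that would require at least as many categories as types.

## 2 Preliminary

Let $X\in\{0,1\}$ be the exposure, $Z\in\{1,\dots,d\}$ a covariate, and $Y_0,Y_1\in\{1,\dots,K\}$ the potential outcomes, with $K\ge2$ and $Y=Y_X$. The potential outcome type is $U=(Y_0,Y_1)$.

Let $V$ be the set of the $2K$ vertices $(x,y)$. The type $e=(i,j)$ is the edge joining $(0,i)$ and $(1,j)$, and $c_e\in\mathbb R^V$ is the indicator vector of its two ends. For a set $A$ of types, let $r(A)$ be the rank of $\{c_e:e\in A\}$. Since the graph is bipartite, $r(A)$ is the number of edges in a spanning forest of $A$. The *fractional arboricity* of a nonempty set $E$ of types is
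$$\gamma(E)=\max_{\emptyset\ne A\subseteq E}\frac{|A|}{r(A)}.$$

Suppose that $U\in E$ and $X\perp\!\!\!\perp Z\mid U$. The distribution of $(X,Z,U)$ is then described by $\theta=(\pi_e,q_e)_{e\in E}$, where
$$\pi_e=p(X=1\mid U=e),\qquad q_e=\bigl(p(U=e,Z=z)\bigr)_{z=1}^d .$$
By consistency, knowing $p(x,y,z)$ and $p(Y_x=y,z)$ is equivalent to knowing the pairs $\bigl(p(Y_x=y,z),\ p(Y_x=y,X=1,z)\bigr)$. These pairs form a $4K\times d$ matrix
$$M=\Phi_E(\theta)=\sum_{e\in E}a_e\otimes q_e,\qquad a_e=(1,\pi_e)\otimes c_e. \tag{1}$$

A statement holds *generically* if it holds outside a Lebesgue null set of parameters. The joint probabilities are *generically identifiable* if, for generic $\theta$, all distributions in the model with the same $M$ have the same $p(U=e)$ for every $e$. The competing distributions need not be generic or positive.

## 3 Identification

### 3.1 Case 1: Identification with a known set of possible types

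Call a set $A\subseteq E$ *tight* if $(d+1)|A|=2d\,r(A)$. A *maximal chain* is a sequence $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_t$ of tight sets to which no further tight set can be added.

**Theorem 1** *Suppose that the following conditions are satisfied:*

**Condition 1** *$p(x,y,z)$ and $p(Y_x=y,z)$ are available for all $x,y,z$.*

**Condition 2** *$X\perp\!\!\!\perp Z\mid U$.*

**Condition 3** *$U$ belongs to a known set $E$ with probability one.*

*Then the following statements hold.*

*(a) If $\gamma(E)>2d/(d+1)$, then generically some $p(U=e)$ takes a continuum of values compatible with the data.*

*(b) If $\gamma(E)<2d/(d+1)$, then the joint probabilities are generically identifiable.*

*(c) If $\gamma(E)=2d/(d+1)$, then generically only finitely many distributions are compatible with the data. Fix any maximal chain. The joint probabilities are generically identifiable if and only if $|A_i\setminus A_{i-1}|=d$ for every $i$. Otherwise, identification fails on a nonempty open set of parameters.*

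*In the identifiable cases, the whole distribution of $(X,Z,Y_0,Y_1)$ is generically identifiable.*

The proof is given in the supplemental material. We add three remarks.

First, the chain condition always fails for even $d$. Indeed, a tight set has $|A|=d\,(2r(A)-|A|)$, so for even $d$ its size is a multiple of $2d$. For even $d$, generic identifiability is therefore equivalent to $\gamma(E)<2d/(d+1)$.

Second, some $d$ gives generic identifiability if and only if $\gamma(E)<2$. Equivalently, every subgraph on $m\ge2$ vertices has at most $2m-3$ edges. This is Laman's condition for independence in planar rigidity [11].

The connection has a geometric explanation. If the $q_e$ are linearly independent, the left null vectors $(h_0,h_1)$ of $M$ are exactly the solutions of
$$h_0\cdot c_e+\pi_e\,h_1\cdot c_e=0\qquad(e\in E). \tag{2}$$
Place each vertex $v$ at $\pm(h_1(v),-h_0(v))$, with opposite signs for the two sides of the graph. By (2), edge $e$ then has slope $\pi_e$ or length zero. Thus the data determine drawings of the graph whose slopes are the unknown exposure probabilities. Once the slopes are known, (1) is a linear system.

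Third, Table 1 lists the consequences for familiar supports.

Table 1: Smallest $d$ giving generic identifiability under Conditions 1–3. Every larger $d$ also suffices.

| Possible types | $\gamma(E)$ | Smallest $d$ |
|---|---|---|
| $0\le Y_1-Y_0\le1$, any $K$ | $1$ | 1 |
| $-1\le Y_1-Y_0\le1$, any $K$ | $(3K-2)/(2K-1)$ | 3 |
| $Y_0\le Y_1$, $K=3,4,5$ | $4/3,\ 8/5,\ 13/7$ | 3, 5, 13 |
| $Y_0\le Y_1$, $K\ge6$ | $\ge2$ | none |
| unrestricted, $K=2$ | $4/3$ | 3 |
| unrestricted, $K=3$ | $9/5$ | 9 |
| unrestricted, $K\ge4$ | $>2$ | none |

For unrestricted types, the failure in (a) affects every expectation that involves the dependence between $Y_0$ and $Y_1$.

**Corollary 1** *Assume Conditions 1 and 2, and let all $K^2$ types be possible. Suppose that $K\ge4$, or that $K=3$ and $d\le8$. Unless $h(i,j)$ has the form $h'(i)+h''(j)$, the expectation of $h(Y_0,Y_1)$ generically takes a continuum of values compatible with the data. In particular, this holds for $p(Y_1>Y_0)$.*

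### 3.2 Case 2: Identification with an unknown set of types

We now replace prior knowledge of the support by parsimony.

**Theorem 2** *Assume Conditions 1 and 2, and suppose that the unknown true support $E$ satisfies the following conditions:*

**Condition 4** *$\gamma(E)<2d/(d+1)$.*

**Condition 5** *$\gamma(E\cup\{f\})<2$ for every type $f\notin E$.*

*Then, for a generic distribution with support $E$, every other distribution that satisfies Condition 2 and has the same data uses more than $|E|$ types. Conditions 4 and 5 hold for every planar graph $E$ if $d\ge2K-1$. They also hold for every $E\subseteq\{(i,j):|i-j|\le1\}$ if $d\ge3$.*

Under these conditions, the data generically reveal which types exist, provided that one selects the explanation with the fewest types. The theorem does not exclude explanations with more types.

## 4 Estimation

Let $\widehat M$ be an estimator of $M$, viewed as a vector, with $\sqrt n(\widehat M-M)\to N(0,\Sigma)$ in distribution. Sample proportions from an observational study and an experiment of proportional sizes on the same population have this property. Let $\widehat\theta$ minimize $\|\Phi_E(\theta')-\widehat M\|^2$ over a compact set containing the true $\theta$ in its interior.

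**Theorem 3** *In the identifiable cases of Theorem 1, for generic $\theta$, the Jacobian matrix $H$ of $\Phi_E$ at $\theta$ has full column rank, and*
$$\sqrt n(\widehat\theta-\theta)\to N\bigl(0,\ H^+\Sigma H^{+\top}\bigr),\qquad H^+=(H^\top H)^{-1}H^\top .$$

The estimator of $p(U=e)$ is the sum of the entries of $\widehat q_e$, so it is also asymptotically normal.

## 5 Numerical Example

For $K=d=2$ with all four types, the number of parameters equals the number of independent observed quantities. Theorem 1(c) nevertheless predicts ambiguity, and Table 2 exhibits it.

Table 2: Values of $43\,p(x,z,U=e)$. Rows of each matrix are $x=0,1$ and columns are $z=1,2$.

| | $e=(1,1)$ | $e=(1,2)$ | $e=(2,1)$ | $e=(2,2)$ |
|---|---|---|---|---|
| Model I | $\begin{pmatrix}2&1\\4&2\end{pmatrix}$ | $\begin{pmatrix}4&2\\2&1\end{pmatrix}$ | $\begin{pmatrix}6&2\\6&2\end{pmatrix}$ | $\begin{pmatrix}2&4\\1&2\end{pmatrix}$ |
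| Model II | $\begin{pmatrix}4&1\\4&1\end{pmatrix}$ | $\begin{pmatrix}2&2\\2&2\end{pmatrix}$ | $\begin{pmatrix}4&2\\6&3\end{pmatrix}$ | $\begin{pmatrix}4&4\\1&1\end{pmatrix}$ |

All eight matrices have rank one, so both models satisfy Condition 2. Model II minus Model I equals $(-1)^{i+j}\operatorname{diag}(2,-1)$ at $e=(i,j)$, so the models have the same $M$. However, the probability of necessity and sufficiency $p(U=(1,2))$ is $9/43$ in Model I and $8/43$ in Model II.

## 6 Discussion

Without a covariate, an identifiable support on $2K$ vertices has at most $2K-1$ types. With the covariate of [16], the bound becomes $4K-3$. The gain is enough to allow both benefit and harm on an ordinal scale of any length, when changes are limited to one grade.

The results concern a binary exposure and rest on Condition 2, which is a cross-world assumption. They are generic, and the exceptional set matters in practice. For example, if $\pi_e$ is constant and $E$ contains a cycle, mass can be moved around that cycle without changing $M$. Estimation should therefore be expected to be imprecise under weak confounding. Finally, the conditions of Theorem 2 are sufficient, and their necessity is not claimed.

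---

# Supplemental Material

## A Proofs of theorems

### A.1 Notation and cited results

In Lemmas 1–5, $(c_e)$ may be any finite family of vectors, and $\theta$ ranges over all real values. We call $\theta$ *positive* if $0<\pi_e<1$ and all entries of all $q_e$ are positive. The normalization of $q$ is dropped. This is harmless, since (1) is homogeneous in $q$ and $M$ determines the total mass.

Define
$$\sigma(A)=2r(A)-|A|,\qquad s(A)=d\,\sigma(A)-|A|=2d\,r(A)-(d+1)|A|.$$
The tight sets are the zeros of $s$. The inequality $\gamma(E)\le2d/(d+1)$ means that $s\ge0$, and the strict inequality means that $s(A)>0$ for all nonempty $A$.

Let $\beta_e=(0,1)\otimes c_e$ and $L=\operatorname{span}\{a_e\}$. Let $b_e$ be the class of $\beta_e$ in the quotient $Q$ by $L$, and put $\rho(F)=\operatorname{rank}\{b_e:e\in F\}$. The columns of $D\Phi_E$ span the spaces $a_e\otimes\mathbb R^d$ and the tensors $\beta_e\otimes q_e$. Hence $D\Phi_E$ is injective exactly when the $a_e$ are independent and the $b_e\otimes q_e$ are independent.

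We use the following results.

* **Matroid union** [6, 14]. The largest subfamily of vectors $(v_i)_{i\in I}$ that splits into $j$ independent subfamilies has size $\min_{I'\subseteq I}\{|I\setminus I'|+j\operatorname{rank}(v_{I'})\}$.
* **Kneser's theorem for coordinatewise products** [1, 13]. Let $S,T\subseteq\mathbb R^m$ be nonzero subspaces, and let $ST$ be the span of their coordinatewise products. If only constant vectors $w$ satisfy $wST\subseteq ST$, then $\dim ST\ge\dim S+\dim T-1$.
* **Semialgebraic sets** [2]. A semialgebraic set of positive measure has an interior point. A semialgebraic relation over an open set has a continuously differentiable selection on some smaller open set.

### A.2 Linear independence and uniqueness

**Lemma 1** *For generic $x_i\in\mathbb R^j$, the rank of $(v_i\otimes x_i)_{i\in I}$ is $\min_{I'}\{|I\setminus I'|+j\operatorname{rank}(v_{I'})\}$.*

*Proof.* Each expression is an upper bound. To attain the minimum, take the $j$ independent subfamilies given by matroid union, and use the $l$-th coordinate vector as $x_i$ on the $l$-th subfamily. The generic rank is the maximal rank. ∎

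**Lemma 2** *Suppose that $s\ge0$. For generic $\pi$, the $a_e$ are independent and*
$$\rho(F)=\min_{F\subseteq A\subseteq E}\sigma(A). \tag{A.1}$$
*Moreover, $D\Phi_E$ is generically injective. If a further vector $c_f$ satisfies $\sigma(A\cup\{f\})\ge1$ for all $A\subseteq E$, then for generic $\pi$ the image of $\mathbb R^2\otimes c_f$ in $Q$ has dimension two.*

*Proof.* Apply Lemma 1 with $j=2$ to $E$ together with a second copy of $F$. Two generic tensors on $c_e$ have the same span as $a_e$ and $\beta_e$. The minimizing subfamily can be taken to contain both copies of a vector or neither. So the rank is
$$|E|+\min_{A\subseteq E}\{|F\setminus A|+\sigma(A)\}.$$
Since $\sigma\ge0$, the case $F=\emptyset$ gives independence of the $a_e$. Adding one element raises $\sigma$ by at most one, so the minimum is attained with $A\supseteq F$. This gives (A.1).

If $A$ attains (A.1), then $d\rho(F)=|A|+s(A)\ge|F|$. By Lemma 1, the $b_e\otimes q_e$ are generically independent.

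Finally, apply Lemma 1 to $E$ with two copies of $c_f$. The rank is $|E|+2$, because $\sigma(A)\ge0$ and $2r(A\cup\{f\})-|A|\ge2$ for all $A\subseteq E$. ∎

A linear map $\eta:Q\to\mathbb R^j$ defines a functional on $Q\otimes\mathbb R^j$ by $b\otimes x\mapsto\langle\eta(b),x\rangle$.

**Lemma 3** *Let $(v_i)_{i\in I}$ be vectors in $Q$, with repetitions allowed, such that $|I'|+1\le j\operatorname{rank}(v_{I'})$ for every nonempty $I'\subseteq I$. For generic $\eta:Q\to\mathbb R^j$ and generic $x_i\in\eta(v_i)^\perp$, the tensors $v_i\otimes x_i$ are independent.*

*Proof.* First take generic $x_i\in\mathbb R^j$. By Lemma 1, the tensors are independent, and they remain so when a second generic tensor on any one $v_i$ is added. Hence, for each $i$, some functional annihilates all the tensors and has $\eta(v_i)\ne0$. A generic linear combination $\eta_0$ of these functionals works for all $i$.

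For general $\eta$, project each $x_i$ orthogonally onto $\eta(v_i)^\perp$. The projected vectors depend rationally on $\eta$ and give independent tensors at $\eta_0$. They therefore do so for generic $\eta$. For such $\eta$, independence holds at one point of the linear space $\prod_i\eta(v_i)^\perp$, hence at its generic points. ∎

**Lemma 4** *Suppose that $s(A)>0$ for all nonempty $A\subseteq E$. Let $E^+\supseteq E$ be finite, with $\sigma(A\cup\{f\})\ge1$ for all $A\subseteq E$ and $f\in E^+\setminus E$. For generic $\theta$, the relations*
$$E'\subseteq E^+,\qquad |E'|\le|E|,\qquad \Phi_{E'}(\theta')=\Phi_E(\theta)$$
*imply $E'=E$ and $\theta'=\theta$.*

*Proof.* We may assume $E\ne\emptyset$. Positivity of $s$ on singletons gives $d\ge2$. By (A.1), $d\rho(F)\ge|F|+1$ for nonempty $F$.

Fix a generic $\pi$ and apply Lemma 3 to $(b_e)_{e\in E}$ with $j=d$. We obtain $\theta$ at which $D\Phi_E$ is injective, and a generic $\eta:Q\to\mathbb R^d$ annihilating its image. View $\eta$ as a map on the original space that vanishes on $L$. By genericity and Lemma 2,
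$$\eta(\beta_e)\ne0\quad(e\in E),\qquad \eta\text{ is injective on }\mathbb R^2\otimes c_f\quad(f\in E^+\setminus E). \tag{A.2}$$
The orthogonal projection of this $\eta$ onto the annihilator of $\operatorname{im}D\Phi_E(\theta)$ is rational in $\theta$. Hence generic $\theta$ also has an annihilating $\eta$ that satisfies (A.2).

Suppose that the conclusion fails on a set of positive measure. Then there are a fixed $E'$ and a differentiable selection $\theta\mapsto\theta'$ of competing solutions on an open set. Differentiating $\Phi_E(\theta)=\Phi_{E'}(\theta')$ gives
$$\operatorname{im}D\Phi_E(\theta)\subseteq\operatorname{im}D\Phi_{E'}(\theta').$$
At a generic point, the left side has dimension $(d+1)|E|$ and the right side has dimension at most $(d+1)|E'|$. So the spaces are equal and $|E'|=|E|$.

It follows that $\eta((1,\pi'_f)\otimes c_f)=0$ for every $f\in E'$. By (A.2), this forces $f\in E$ and $\pi'_f=\pi_f$. Independence of the $a_e$ then gives $q'=q$, a contradiction. ∎

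### A.3 Construction of two solutions on a minimal tight set

**Lemma 5** *Let $(c_e)_{e\in B}$ satisfy $s(B)=0$ and $s(A)>0$ for $\emptyset\ne A\subsetneq B$. Suppose that $k=\sigma(B)=|B|/d$ is at least two. Then there are parameters $\theta^\varepsilon$ and $\theta'^{\varepsilon}$, converging to a common positive point as $\varepsilon\downarrow0$, with the following properties for all small $\varepsilon>0$:*

*(i) $\Phi_B(\theta^\varepsilon)=\Phi_B(\theta'^\varepsilon)$;*

*(ii) $D\Phi_B(\theta^\varepsilon)$ is injective;*

*(iii) the entries of $q_e$ have different sums in the two parameters for some $e$.*

*Proof.* Singletons are proper subsets of $B$, so $d\ge2$. Work in the span of the $c_e$ and fix a generic $\pi\in(0,1)^B$. Then the $b_e$ span $Q$, and $\dim Q=k$. By (A.1),
$$d\rho(F)\ge|F|+1\qquad(\emptyset\ne F\subsetneq B). \tag{A.3}$$

Products in $\mathbb R^B$ are taken coordinatewise. Define
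$$\mathcal F=\Bigl\{u\in\mathbb R^B:\sum_e u_ec_e=0\Bigr\},\qquad N=\{(\varphi(b_e))_e:\varphi\in Q^*\}.$$
Then $\dim N=k$ and $\dim\mathcal F=(|B|-k)/2>0$. The relation $\sum t_e\beta_e=\sum u_ea_e$ holds exactly when $u$ and $\pi u-t$ belong to $\mathcal F$. Therefore
$$N^\perp=\mathcal F+\pi\mathcal F .$$

For $u,v\in\mathcal F^d$, regard $u_e$ and $v_e$ as vectors in $\mathbb R^d$, and put $t_e=\pi_eu_e-v_e$. Let $J(q)=\det(b_e\otimes q_e)_{e\in B}$. The main claim is that
$$P(u,v,\lambda)=J\bigl((\lambda_et_e+u_e)_{e\in B}\bigr)\quad\text{is not the zero polynomial.} \tag{A.4}$$
Steps 1–3 assume that $P\equiv0$ and derive a contradiction.

*Step 1: a direct sum.* Take a generic $\eta:Q\to\mathbb R^d$ and put $\ell_e=\eta(b_e)\ne0$. Its coordinates $\ell^1,\dots,\ell^d$ are generic elements of $N$. Choose generic $x_e\in\ell_e^\perp$.

By (A.3) and Lemma 3, any $|B|-1$ of the tensors $b_e\otimes x_e$ are independent. All of them lie in the hyperplane $\ker\eta$ of $Q\otimes\mathbb R^d$, which has dimension $|B|-1$. Hence they span this hyperplane and satisfy a relation $\sum\delta_eb_e\otimes x_e=0$ with every $\delta_e\ne0$.

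The array $t_e=\delta_ex_e$ belongs to $(N^\perp)^d$. It therefore arises from an element of the linear space
$$\mathcal S=\{(u,v)\in\mathcal F^d\times\mathcal F^d:\ \langle\ell_e,t_e\rangle=0\text{ for all }e\}.$$
Thus, at a generic element of $\mathcal S$, the tensors $b_f\otimes t_f$ with $f\ne e$ span $\ker\eta$, for every $e$.

The coefficient of $\prod_{f\ne e}\lambda_f$ in $P$ is the determinant of these tensors together with $b_e\otimes u_e$. Since it vanishes, $\langle\ell_e,u_e\rangle=0$. By continuity, this holds on all of $\mathcal S$.

Put $W=\sum_{z=1}^d\ell^z\mathcal F$. We have shown that $w\in W$ and $\pi w\in W$ imply $w=0$. Hence $W\cap\pi W=0$.

The orthogonal complement of $W+\pi W=\sum_z\ell^zN^\perp$ consists of the vectors $w$ with $w\ell^z\in N$ for all $z$. For such $w$, the array $(w_e\ell_e)$ defines a functional annihilating all $b_e\otimes x_e$. This functional is a multiple of $\eta$, so $w$ is constant. Consequently,
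$$W\oplus\pi W=\mathbf 1^\perp,\qquad 2\dim W=|B|-1. \tag{A.5}$$
This is already a contradiction if $d$ is even. From now on, $d$ is odd and $d\ge3$.

*Step 2: $d-1$ coordinates generate $W$.* Since $d$ is odd, $s$ takes even values. So (A.1) gives $d\rho(F)\ge|F|+2$ whenever $F\neq\emptyset$ and $\rho(F)<k$.

Choose maximal nonnegative integer multiplicities $m_e$ subject to
$$m(F):=\sum_{e\in F}m_e\le(d-1)\rho(F)-1\qquad(\emptyset\ne F\subseteq B).$$
By maximality, every $e$ belongs to a set attaining equality. By submodularity of $\rho$, the union of two intersecting sets attaining equality also attains it. The maximal such sets therefore form a partition $F_1,\dots,F_p$ of $B$. If all of them had $\rho(F_i)<k$, then
$$m(B)\ge\frac{d-1}{d}(|B|+2p)-p>(d-1)k,$$
which violates the constraint for $B$. Thus some $\rho(F_i)=k$, and $m(B)=(d-1)k-1$.

Apply Lemma 3 with $j=d-1$ to the family containing $m_e$ copies of $b_e$. The resulting tensors span the hyperplane defined by $(\ell^1,\dots,\ell^{d-1})$. The orthogonal complement argument of Step 1 now shows that $W'=\sum_{z<d}\ell^z\mathcal F$ satisfies $W'+\pi W'=\mathbf 1^\perp$. Since $W'\subseteq W$, (A.5) gives $W'=W$.

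Hence $\ell^d\mathcal F\subseteq W'$ for generic $\ell^d\in N$. This condition is linear in $\ell^d$, so it holds for every element of $N$. We conclude that $W=N\mathcal F$.

*Step 3: the contradiction.* If $wW\subseteq W$, then $w\mathbf 1^\perp\subseteq\mathbf 1^\perp$ by (A.5), so $w$ is constant. Kneser's theorem gives
$$\frac{|B|-1}{2}=\dim N\mathcal F\ge k+\frac{|B|-k}{2}-1.$$
Thus $k\le1$, a contradiction. This proves (A.4).

*Step 4: the two solutions.* By (A.3), $\rho(B\setminus\{e\})=k$ for each $e$, so no coordinate vanishes identically on $N^\perp$. We can therefore choose $u,v$ such that $P(u,v,\cdot)\not\equiv0$ and every $t_e\ne0$. Necessarily $u\ne0$.

Choose $g\in\mathbb R^d$ with $\langle g,t_e\rangle\ne0$ for all $e$. Then choose $\mu\in\mathbb R^B$ with $\mu_e\langle g,t_e\rangle>0$ for all $e$ and $P(u,v,\mu)\ne0$. Multiply all $u_e$ and $v_e$ by one generic invertible matrix whose rows are close to $g$. This preserves the nonvanishing of $P$. It also makes every $\mu_et_e$ positive and gives some $u_e$ a nonzero sum of entries.

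Define
$$\theta^\varepsilon_e=(\pi_e,\ \mu_et_e+\varepsilon u_e),\qquad\theta'^\varepsilon_e=(\pi_e+\varepsilon/\mu_e,\ \mu_et_e).$$
The difference of their images under $\Phi_B$ has the two components $\varepsilon\sum c_e\otimes u_e$ and $\varepsilon\sum c_e\otimes v_e$. Both vanish, which proves (i).

At $\theta^\varepsilon$, the determinant $J$ equals $\varepsilon^{|B|}P(u,v,\mu/\varepsilon)$. This is a polynomial in $\varepsilon$ that is nonzero at $\varepsilon=1$, which proves (ii) for small $\varepsilon>0$. Property (iii) follows from the choice of $u$. ∎

### A.4 Proof of Theorem 1

**Part (a).** Some $A$ has $s(A)<0$. Its $(d+1)|A|$ Jacobian columns lie in a space of dimension $2d\,r(A)$, so $D\Phi_E$ always has a nonzero kernel.

Write $T_e=(1,\pi_e)^\top q_e^\top$, so that $\Phi_E=\sum c_e\otimes T_e$. The parameters form a chart on the irreducible variety of tuples of rank-one $2\times d$ matrices. For $h\in\mathbb R^E$, put
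$$\psi_h=\sum_eh_e\,p(U=e)=\sum_eh_e\,(1,0)\,T_e\mathbf 1 .$$
Let $\mathcal H$ be the linear space of those $h$ for which $D\psi_h$ generically vanishes on $\ker D\Phi_E$.

If $h\notin\mathcal H$, the generic rank of $(D\Phi_E,D\psi_h)$ exceeds that of $D\Phi_E$. By the constant rank theorem [10], $\psi_h$ then takes an interval of values on the fiber near a generic positive point. It remains to show that some coordinate vector is not in $\mathcal H$.

Suppose instead that $\mathcal H=\mathbb R^E$. Take a generic $T$ and a nonzero kernel element $(\dot T_e)$. For generic invertible matrices $G$ and $G'$, the point $(GT_eG')$ is again generic, and $(G\dot T_eG')$ is in its kernel. Hence $(1,0)G\dot T_eG'\mathbf 1=0$ for all $e$ and generic $G,G'$. This forces $\dot T_e=0$ for all $e$, a contradiction.

**Part (b).** Apply Lemma 4 with $E^+=E$.

**Part (c), finiteness.** By Lemma 2, the real parameters at which $D\Phi_E$ is not injective form a proper algebraic subset. Its image has dimension less than $(d+1)|E|$, so the preimage of that image is null. Every other fiber is an algebraic set of isolated points and is therefore finite.

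**Part (c), sufficiency.** For a tight set $A$, reduce the vectors $c_e$ with $e\notin A$ modulo $\operatorname{span}(c_A)$. The reduced family has slack function $\bar s(F)=s(A\cup F)$, and its data are a linear image of $M$.

For $A=A_t$, maximality of the chain gives $\bar s(F)>0$ for nonempty $F$. Lemma 4 therefore generically determines the parameters on $E\setminus A_t$. Subtract their contribution from $M$.

Now proceed downward through the chain. Suppose that only the contribution of $A_i$ remains. Reduce modulo $\operatorname{span}(c_{A_{i-1}})$, and let $B=A_i\setminus A_{i-1}$.

Since $|B|=d$, the vectors $(q_e)_{e\in B}$ are generically independent. The column space of the reduced data is then the $d$-dimensional space $L$ of the reduced family. A competing solution has $d$ vectors $a'_e$ whose span contains $L$, so all of them belong to $L$. Hence $(\pi'_e-\pi_e)b_e=0$. Since $d\rho(\{e\})\ge1$, we have $b_e\ne0$. Thus $\pi'=\pi$, and then $q'=q$ on $B$. Subtract this contribution and continue.

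**Part (c), necessity.** Suppose that $B=A_i\setminus A_{i-1}$ has $|B|\ne d$, and put $A=A_{i-1}$. Tightness makes $|B|$ a multiple of $d$, so $|B|\ge2d$. By maximality of the chain, the reduced family on $B$ satisfies the hypotheses of Lemma 5. Let $\theta_B^\varepsilon$ and $\theta_B'^\varepsilon$ be the resulting parameters.

For $C\subseteq E$, write $\mathcal W_C=\mathbb R^2\otimes\operatorname{span}(c_C)\otimes\mathbb R^d$. Since $A$ is tight, Lemma 2 gives a positive $\theta_A$ at which $D\Phi_A$ is a bijection onto $\mathcal W_A$.

For the unreduced vectors, the difference $\Phi_B(\theta_B^\varepsilon)-\Phi_B(\theta_B'^\varepsilon)$ belongs to $\mathcal W_A$ and tends to zero. For small $\varepsilon$, the inverse function theorem therefore gives a positive $\theta'_A$ with
$$\Phi_{A\cup B}(\theta'_A,\theta_B'^\varepsilon)=\Phi_{A\cup B}(\theta_A,\theta_B^\varepsilon).$$
By Lemma 5(ii) and block triangularity, $D\Phi_{A\cup B}$ is a bijection onto $\mathcal W_{A\cup B}$ at $(\theta_A,\theta_B^\varepsilon)$.

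Consequently, every point sufficiently near $(\theta'_A,\theta_B'^\varepsilon)$ has the same image as a positive point near $(\theta_A,\theta_B^\varepsilon)$. By Lemma 5(iii), the two points have different joint probabilities. Appending arbitrary common positive parameters on $E\setminus A_i$ gives the required open set. ∎

### A.5 Proofs of Table 1 and Corollary 1

By Euler's formula, a bipartite planar graph on $m\ge3$ vertices has at most $2m-4$ edges. A bipartite outerplanar graph on $m\ge2$ vertices has at most $(3m-4)/2$ edges [3, 7]. The maximum defining $\gamma$ is attained on a connected subgraph, and adding pendant edges does not change it.

The support $0\le Y_1-Y_0\le1$ is a path. The support $|Y_1-Y_0|\le1$ is a ladder, which is outerplanar and has $3K-2$ edges. Its fractional arboricity is thus $(3K-2)/(2K-1)$, which lies in $[4/3,3/2)$. Hence $d=3$ suffices and $d\le2$ does not. For $K=2$, this is the unrestricted case.

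For unrestricted $K=3$, all proper subgraphs are planar, so $\gamma=9/5$. At $d=9$, the only nonempty tight set is the whole graph, which has nine edges. For $K\ge4$, we have $K^2/(2K-1)>2$.

For $Y_0\le Y_1$, delete the two pendant edges.

* For $K=3$, a four-cycle remains, so $\gamma=4/3$.
* For $K=4$, the graph $K_{3,3}$ minus an edge remains. It is planar with $\gamma=8/5$, and equality occurs at the even value $d=4$.
* For $K=5$, the remainder is $K_{3,3}$ with two vertices of degree two added. It satisfies Laman's condition and has 13 edges on 8 vertices, so $\gamma=13/7$. At $d=13$, tightness means $7|A|=13r(A)$, which forces every nonempty tight set to have 13 edges.
* For $K\ge6$, the graph contains $K_{3,4}$, whose ratio is $12/6$.

Theorem 1 now gives every entry of the table.

For Corollary 1, consider the proper subspace $\mathcal H$ from Section A.4. It contains the additive functions and is invariant under separate permutations of $i$ and $j$. Suppose that it contains a nonadditive $h$. Antisymmetrize $h$ over a pair of rows and a pair of columns on which its interaction is nonzero. The result is a nonzero multiple of a $2\times2$ interaction contrast. The permutations of this contrast, together with the additive functions, span $\mathbb R^{K\times K}$. This contradicts properness. Hence every nonadditive $h$ lies outside $\mathcal H$, and the argument of part (a) applies. ∎

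### A.6 Proof of Theorem 2

Condition 4 gives $s(A)>0$ for nonempty $A\subseteq E$. Condition 5 gives $\sigma(A\cup\{f\})\ge1$ for $A\subseteq E$ and $f\notin E$. The first assertion is therefore Lemma 4, with $E^+$ the set of all $K^2$ types.

Let $E$ be planar, $A\subseteq E$ and $f\notin E$. If $f$ closes a cycle in $A$, its ends lie in a component with at least three vertices. That component has $\sigma\ge2$, and all other components have $\sigma\ge0$. Hence $\sigma(A\cup\{f\})\ge1$. If $f$ closes no cycle, then $\sigma(A\cup\{f\})=\sigma(A)+1\ge1$. This proves Condition 5.

Moreover, $\gamma(E)\le(4K-4)/(2K-1)$, which is less than $2d/(d+1)$ when $d\ge2K-1$. A subgraph of the ladder is planar and has $\gamma<3/2$, so $d\ge3$ suffices in that case. ∎

### A.7 Proof of Theorem 3

For generic $\theta$, Section A.4 shows that $\theta$ is the only real solution of $\Phi_E(\theta')=M$, and Lemma 2 shows that $H$ has full column rank. Compactness and continuity give $\widehat\theta\to\theta$ in probability.

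With probability tending to one, $\widehat\theta$ is interior and satisfies
$$D\Phi_E(\widehat\theta)^\top\{\Phi_E(\widehat\theta)-\widehat M\}=0.$$
Write $\Phi_E(\widehat\theta)-M=\bar H(\widehat\theta-\theta)$, where $\bar H$ is the average Jacobian on the segment from $\theta$ to $\widehat\theta$. Both $\bar H$ and $D\Phi_E(\widehat\theta)$ converge to $H$ in probability. Hence
$$\widehat\theta-\theta=\{H^++o_p(1)\}(\widehat M-M),$$
and Slutsky's theorem completes the proof. ∎
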